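\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat P}

\title{\bf Constant-Rate Benchmarks for Present-Biased Players in\\
Zero-Sum Linear Quadratic Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite horizon zero-sum linear quadratic stochastic games whose players share a non-exponential discount function and cannot commit. The state has any dimension, the coefficients are deterministic and continuous, and both players may control the drift and the diffusion. We assume that the payoff is nonnegative when the maximizer is idle and that the minimizer's control weight is positive definite. For a mixture of two exponentials, we prove that the equilibrium Riccati equation has a unique regular solution whenever the classical Riccati equation at the long-run discount rate has a regular solution. The equilibrium value then lies between the values at the short-run and long-run rates. This extends the theorem of Lazrak, Wang and Yong for a scalar lobbying game in which the minimizer has the lower cost, and proves the absence of overshooting that they observed numerically. For every positive $C^2$ discount function, existence and the upper bound hold with a suitable constant rate that depends only on the discount function and the horizon. For a mixture of three exponentials, both can fail at the long-run rate.
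\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, present bias, zero-sum stochastic differential game, equilibrium Riccati equation, lobbying

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 91A15, 49N10, 49N70, 91B14

\section{Introduction}

A person whose discount rate declines with the delay will want to revise tomorrow the plan she makes today. If she foresees this and cannot bind herself, her behavior is an equilibrium among her successive selves \cite{Strotz}. When two such persons are opponents, the conflict between them is added to the conflict within each of them, and an equilibrium may fail to exist. For linear quadratic games with a constant discount rate, existence is governed by a Riccati equation. It is natural to ask what that equation says about present-biased players.

Lazrak, Wang and Yong \cite{LWY} introduced a zero-sum lobbying game of this kind. Their state is scalar, the controls act on the drift, and the discount function is a mixture of two exponentials. Their main result, Theorem 2, states that the nonlocal \emph{equilibrium Riccati equation} (ERE) of the game is uniquely solvable if $R\le1$, where $R$ is the minimizer's cost of effort relative to the maximizer's. They set aside the case $R>1$, and they list the problem of the maximizer alone as open. They also find numerically that there is no overshooting: equilibrium effort stays between the efforts of exponential discounters who use the short-run rate and the long-run rate.

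The condition $R\le1$ makes the equilibrium running payoff nonnegative and turns the ERE into that of a single minimizer. This paper treats games in which that payoff has no sign. We allow any dimension, continuous deterministic coefficients, and both controls in the diffusion. We keep two features of the lobbying game: the payoff is nonnegative when the maximizer is idle, and the minimizer's control weight is positive definite. Let $P_r$ be the solution of the Riccati equation with constant discount rate $r$, and let $\Gamma$ be the equilibrium value matrix. All solutions are required to be regular, meaning that the strict second-order conditions of both players hold. For the discount function of \cite{LWY}, with long-run rate $\rho$ and short-run rate $\delta$, Theorem \ref{thm:main} shows that
\[
P_\rho\text{ exists}\quad\Longrightarrow\quad\text{the ERE is uniquely solvable}\quad\Longrightarrow\quad P_\delta\text{ exists},
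\]
and that $P_\delta\le\Gamma\le P_\rho$ when $P_\rho$ exists. No further restriction is placed on the horizon, the coefficients or the strength of the bias.

Theorem \ref{thm:general} extends existence and the upper bound to every positive $C^2$ discount function, with $\rho$ replaced by a rate that depends only on the discount function and the horizon. For mixtures of exponentials with finite variance, which include hyperbolic discounting, the rate is explicit and independent of the horizon. Some loss in the rate is unavoidable: Proposition \ref{prop:three} shows that the long-run rate can fail for a mixture of three exponentials. We also extend the verification and convergence theorems of \cite{LWY}. For the lobbying game with $R>1$, and for the maximizer alone, we obtain an explicit sufficient condition and an explicit necessary condition for existence.

The proof uses two copies of the state. In the first, both players follow the equilibrium. In the second, the maximizer repeats her actions from the first copy, while the minimizer uses his constant-rate strategy. The difference of the copies is a state with an idle maximizer, so its payoff is nonnegative. This gives a matrix inequality in twice the dimension, which replaces the missing sign.

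{\it Discussion of the literature.} The equilibrium concept is the spike variation of Ekeland and Lazrak \cite{EL}, who also compare a two-exponential consumer with her two constant-rate counterparts. For one player, Yong \cite{Yong} solved the matrix ERE under positivity and monotonicity conditions on the weights. See also \cite{Cai}, and the direct proof of Ma and Wang \cite{MW}. We take the Volterra form of the ERE from \cite{LWY,MW}, but the a priori bounds in those papers need a nonnegative running payoff. Chen, Li and Wang \cite{CLW} treat a single minimizer on an infinite horizon, and give two-dimensional examples with no stationary linear equilibrium. L\"u, Ma and Wang solve the equilibrium HJB equation of one player globally, for bounded data and a uniformly elliptic diffusion \cite{LMW1}, and study an ERE in which the inconsistency comes from Stackelberg leadership \cite{LMW2}. Time-inconsistent games are studied through nonlocal parabolic systems in \cite{LP} and by probabilistic methods in \cite{PR}, and a robust control problem is studied in \cite{HPW}. To our knowledge, none of these works gives global solvability of the matrix ERE of a zero-sum game with an indefinite running payoff.

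For constant discounting, the zero-sum Riccati equation is analyzed by Sun and Yong \cite{SY} and Sun \cite{Sun}. Our lower bound writes discounting as altruism toward future selves, an idea of S\'aez-Mart\'i and Weibull \cite{SW}. The positivity of the altruism weights is the continuous form of a theorem of Kaluza \cite{Kaluza}, and we compute them by the projection method of Mori \cite{Mori}. Doubling the variables is a familiar device in comparison proofs \cite{CIL}. What is specific here is the coupling of the two copies and the use of a different discount function in each block of the inequality.

\section{The model}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with its augmented filtration. For a symmetric matrix $M$ we write $M[x,y]=x^\top My$ and $M[x]=M[x,x]$. Inequalities between symmetric matrices refer to their quadratic forms. We put $e_r(t)=e^{-rt}$ and $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$. Time arguments are often omitted.

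\medskip
\noindent{\bf Objectives and policies.} Player $i$ chooses a progressively measurable, square integrable control $u_i$ with values in $\R^{m_i}$. The cases $m_1=0$ and $m_2=0$ are allowed and describe a single player. With $u=(u_1,u_2)$, $B=(B_1,B_2)$ and $D=(D_1,D_2)$, the state in $\R^n$ solves
\begin{equation}\label{state}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(t)=x.
\end{equation}
Player 1 maximizes, and Player 2 minimizes,
\begin{equation}\label{payoff}
J(t,x;u)=\E\Big\{\alpha(T-t)G[X(T)]+\int_t^T\alpha(s-t)\,\ell(s,X(s),u(s))\,ds\Big\},
\end{equation}
where $G,Q,\bR$ are symmetric and
\[
\ell(s,x,u)=Q(s)[x]+2u^\top S(s)x+\bR(s)[u],\qquad
\bR=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.
\]
We call this Problem (G). The following assumption is in force throughout.

\medskip
\noindent{\bf (H)} The functions $A,B,C,D,Q,S,\bR$ are deterministic and continuous on $[0,T]$. Moreover $G\ge0$, $R_{22}>0$, and $\ell(s,x,(0,u_2))\ge0$ for all $s,x,u_2$.

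\medskip
The lobbying game of \cite{LWY} is the scalar case
\begin{equation}\label{lobby}
dX=(u_1+u_2)\,ds+\sigma X\,dW,\qquad \ell=-u_1^2+Ru_2^2,\qquad G=1.
\end{equation}
It satisfies (H) for every $R>0$. In the general model the lobbyists can compete over several interacting projects, each can be the more effective one on some projects or at some dates, and lobbying can change risk as well as expected output.

\medskip
\noindent{\bf Discounting.} A \emph{discount function} is a positive $\alpha\in C^2([0,T])$ with $\alpha(0)=1$. Its short-run rate is $\delta=-\alpha'(0)$. It is log-convex if the rate $-\alpha'/\alpha$ is nonincreasing. Our main case is the log-convex function used in \cite{LWY},
\begin{equation}\label{two}
\alpha=\lambda e_\rho+(1-\lambda)e_\gamma,\qquad \gamma>\rho>0,\quad 0<\lambda<1.
\end{equation}
Its long-run rate is $\rho$, and $\delta=\lambda\rho+(1-\lambda)\gamma$.

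\section{Zero-Sum Games with Constant Discounting}

For a symmetric $n\times n$ matrix $M$, define a quadratic form in $(x,u)$ by
\[
H_M(x,u)=2M[x,Ax+Bu]+M[Cx+Du]+\ell(s,x,u).
\]
We call $M$ \emph{regular} at time $s$ if
\begin{equation}\label{regular}
R_{11}+D_1^\top MD_1<0,\qquad R_{22}+D_2^\top MD_2>0.
\end{equation}
This is an open condition on $(s,M)$. Since $R_{22}>0$,
\begin{equation}\label{order}
0\le M\le M'\text{ and $M'$ regular}\quad\Longrightarrow\quad M\text{ regular}.
\end{equation}
For regular $M$ the matrix $\bR+D^\top MD$ is invertible, by a Schur complement. Put
\[
K(s,M)=-(\bR+D^\top MD)^{-1}(B^\top M+D^\top MC+S),
\]
with row blocks $K_1,K_2$, and define the symmetric matrix $\cR(s,M)$ by $\cR(M)[x]=H_M(x,K(M)x)$. The point $K(M)x$ is the stationary point of $H_M(x,\cdot)$, and by \eqref{regular} it is a saddle point:
\begin{equation}\label{saddle}
H_M\big(x,(u_1,K_2(M)x)\big)\le\cR(M)[x]\le H_M\big(x,(K_1(M)x,u_2)\big)\qquad\text{for all }u_1,u_2.
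\end{equation}
The Riccati equation for the constant rate $r\in\R$ is
\begin{equation}\label{Ric}
\dot P_r+\cR(P_r)-rP_r=0,\qquad P_r(T)=G.
\end{equation}
We say that \emph{$P_r$ exists} on $[t,T]$ if \eqref{Ric} has a solution there that is regular at every time. In that case $K(P_r)$ is a closed-loop saddle strategy for $\alpha=e_r$ \cite{SY}. Sun \cite{Sun} showed that $P_r$ exists if that game is uniformly concave in $u_1$ and uniformly convex in $u_2$. These facts explain our hypothesis, but the proofs use only the following standard comparison.

\begin{lemma}[\bf Comparison]\label{lem:comp}
Let $M(\cdot)$ be $C^1$ and regular on $[t,T]$, with $M(T)=G$ and $\dot M+\cR(M)-rM\le0$. Then $P_r$ exists on $[t,T]$ and $0\le P_r\le M$. In particular, if $P_r$ exists and $r'\ge r$, then $P_{r'}$ exists and $0\le P_{r'}\le P_r$.
\end{lemma}

\section{Zero-Sum Games with Non-constant Discounting}

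\subsection{Equilibrium definition}

A \emph{closed-loop strategy} is a continuous function $\Theta:[0,T]\to\R^{(m_1+m_2)\times n}$, with row blocks $\Theta_1,\Theta_2$. It prescribes $u=\Theta X$. Given $(t,x)$ and a control $u_i$, let $J_i^\eps$ be the payoff \eqref{payoff} when Player $i$ uses $u_i$ on $[t,t+\eps)$ and $\Theta_iX$ afterwards, while the opponent uses the feedback $\Theta_{3-i}X$ throughout. Let $J^0$ be the payoff without deviation.

\begin{definition}[\bf Equilibrium closed-loop saddle strategy]
A closed-loop strategy is an \emph{equilibrium} if, for all $(t,x)\in[0,T)\times\R^n$ and all controls $u_1,u_2$,
\[
\limsup_{\eps\downarrow0}\frac{J_1^\eps-J^0}{\eps}\le0\le\liminf_{\eps\downarrow0}\frac{J_2^\eps-J^0}{\eps}.
\]
\end{definition}

For a feedback $\Theta$ put
\begin{align*}
\cL^\Theta M&=M(A+B\Theta)+(A+B\Theta)^\top M+(C+D\Theta)^\top M(C+D\Theta),\\
Q^\Theta&=Q+\Theta^\top S+S^\top\Theta+\Theta^\top\bR\Theta .
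\end{align*}
The ERE of Problem (G) consists of the Lyapunov equations
\begin{equation}\label{Lyap}
\partial_sP(t,s)+\cL^\Theta(s)P(t,s)+\alpha(s-t)Q^\Theta(s)=0\quad(t\le s\le T),\qquad P(t,T)=\alpha(T-t)G,
\end{equation}
coupled through
\begin{equation}\label{diag}
\Theta(s)=K(s,\Gamma(s)),\qquad \Gamma(s)=P(s,s).
\end{equation}
A \emph{regular solution} on $[t_0,T]$ is a continuous symmetric solution on $\{t_0\le t\le s\le T\}$ whose diagonal $\Gamma(s)$ is regular at every $s$. It is determined by $\Gamma$. For \eqref{lobby} every $M$ is regular, and \eqref{Lyap}--\eqref{diag} is the ERE of \cite{LWY}.

\subsection{Well-posedness and verification}

Our main result is the following.

\begin{theorem}[\bf Existence, uniqueness and no overshooting]\label{thm:main}
Assume {\rm(H)}, and let $\alpha$ be given by \eqref{two}.
\begin{enumerate}
\item[\rm(i)] If $P_\rho$ exists on $[0,T]$, then the ERE has a unique regular solution on $[0,T]$. It satisfies $P(t,s)\ge0$ for $t\le s$, and
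\[
0\le P_\delta(t)\le\Gamma(t)\le P_\rho(t),\qquad t\in[0,T].
\]
\item[\rm(ii)] If the ERE has a regular solution on $[0,T]$, then $P_\delta$ exists on $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $D=0$, $S=0$, $R_{12}=0$ and $R_{11}<0$. Then
\[
Q^\Theta=Q+\Gamma\big(B_2R_{22}^{-1}B_2^\top-B_1(-R_{11})^{-1}B_1^\top\big)\Gamma .
\]
For \eqref{lobby} the middle factor is $1/R-1$, and \cite{LWY} assumes that it is nonnegative. In Theorem \ref{thm:main} it may be indefinite, and its signature may change over time.
\end{remark}

\begin{theorem}[\bf Verification]\label{thm:ver}
Let $\alpha$ be any discount function. If the ERE has a regular solution on $[0,T]$, then $K(\cdot,\Gamma(\cdot))$ is an equilibrium with payoff $\Gamma(t)[x]$. It is the only equilibrium among closed-loop strategies, that is, among continuous linear feedbacks.
\end{theorem}

\subsection{Other discount functions}

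\begin{definition}[\bf Benchmark rate]
A number $r\in\R$ is a \emph{benchmark rate} for $\alpha$ on $[0,T]$ if the following holds in all dimensions and for all data satisfying (H). Whenever $P_r$ exists on $[0,T]$, the ERE has a unique regular solution on $[0,T]$, and $0\le\Gamma\le P_r$.
\end{definition}

By Lemma \ref{lem:comp}, every number below a benchmark rate is a benchmark rate. Theorem \ref{thm:main} says that $\rho$ is a benchmark rate for \eqref{two} on every horizon. Proposition \ref{prop:lobby} will show that no larger number has this property.

\begin{theorem}[\bf General discounting]\label{thm:general}
Assume {\rm(H)}.
\begin{enumerate}
\item[\rm(i)] Every positive $\alpha\in C^2([0,T])$ with $\alpha(0)=1$ has a benchmark rate on $[0,T]$, which may be negative.
\item[\rm(ii)] Let $\alpha(t)=\int e^{-zt}\mu(dz)$, where $\mu$ is a probability measure on $[\rho,\infty)$, $\rho\ge0$, with mean $\delta$ and variance $v\in(0,\infty)$. Let $b>0$ solve $b(b+\delta-\rho)=v$. Then $\rho-b$ is a benchmark rate on every horizon.
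\item[\rm(iii)] If $\alpha$ is a log-convex discount function and the ERE has a regular solution on $[0,T]$, then $P_\delta$ exists on $[0,T]$ and $0\le P_\delta\le\Gamma$.
\end{enumerate}
\end{theorem}

For the hyperbolic function $\alpha(t)=(1+at)^{-p}$ with $a,p>0$, the measure $\mu$ is a gamma law, with $\rho=0$, $\delta=pa$ and $v=pa^2$. Then $b<a$, so $-a$ is a benchmark rate for all $p$ and $T$. One cannot replace $\rho-b$ by $\rho$ in (ii).

\begin{proposition}[\bf Overshooting with three exponentials]\label{prop:three}
For every $\rho>0$ there are a mixture $\alpha$ of three exponentials with smallest rate $\rho$, a horizon $T$, and two games with $n=2$ that satisfy {\rm(H)} and for which $P_\rho$ exists on $[0,T]$, with the following properties. In the first game, the ERE has a regular solution on $[0,T]$, but $\Gamma(0)\le P_\rho(0)$ is false. In the second, the ERE has no regular solution on $[0,T]$.
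\end{proposition}

\subsection{Convergence of the precommitment approximation}

The approximation of \cite{Yong,LWY} extends to Problem (G). Let $\Pi:0=t_0<\dots<t_N=T$ be a partition with mesh $\|\Pi\|$. Suppose that $\Theta^\Pi$ is known after $t_{j+1}$. Solve \eqref{Lyap} backward for $t=t_j$ with $\Theta=\Theta^\Pi$, call the solution $P^\Pi(t_j,\cdot)$, and close the equation on $[t_j,t_{j+1})$ by
\[
\Theta^\Pi(s)=K(s,\Gamma^\Pi(s)),\qquad \Gamma^\Pi(s)=P^\Pi(t_j,s)/\alpha(s-t_j).
\]
On that interval this is the Riccati equation of the game in which the two selves of date $t_j$ commit until $t_{j+1}$.

\begin{theorem}[\bf Convergence]\label{thm:conv}
Let $\alpha$ be any discount function, and suppose that the ERE has a regular solution on $[0,T]$, with feedback $\Theta$. For all sufficiently small $\|\Pi\|$ the recursion is well defined, $\Gamma^\Pi$ is regular, and
$|\Gamma^\Pi-\Gamma|+|\Theta^\Pi-\Theta|\le c\|\Pi\|$ on $[0,T)$, with $c$ independent of $\Pi$.
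\end{theorem}

\subsection{The lobbying game and the single players}

For the game \eqref{lobby} with any $R>0$, put $\kappa=1-1/R$. Put $\kappa=1$ for Player 1 alone, and $\kappa=-1/R$ for Player 2 alone. In all three cases $\cR(M)=\sigma^2M+\kappa M^2$, the feedbacks of the players who are present are $K_1(M)=M$ and $K_2(M)=-M/R$, and
\begin{equation}\label{explicit}
P_r(t)=\frac{e^{(\sigma^2-r)(T-t)}}{1-\kappa\int_0^{T-t}e^{(\sigma^2-r)s}\,ds}
\end{equation}
as long as the denominator is positive.

\begin{proposition}[\bf Lobbying at any relative cost]\label{prop:lobby}
Let $\alpha$ be given by \eqref{two}, and consider any of these three problems.
\begin{enumerate}
\item[\rm(i)] If $\kappa\int_0^Te^{-\rho s}e^{\sigma^2s}ds<1$, there is a unique equilibrium closed-loop strategy. Each player's intensity $|\Theta_i|$ lies between that player's intensities at the constant rates $\delta$ and $\rho$.
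\item[\rm(ii)] If $\kappa\int_0^T\alpha(s)e^{\sigma^2s}ds\ge1$, no closed-loop strategy is an equilibrium.
\end{enumerate}
Consequently, no $r>\rho$ is a benchmark rate for $\alpha$ on every horizon.
\end{proposition}

For $R\le1$ the condition in (i) always holds in the two-player game. We thus recover the existence theorem of \cite{LWY}, and (i) proves the ordering seen in Figures 3 and 8 of that paper. Since $\lambda e_\rho\le\alpha\le e_\rho$, the integrals in (i) and (ii) differ by a factor of at most $1/\lambda$. If $\sigma^2\ge\rho$, the game has an equilibrium on every horizon if and only if $R\le1$. If $\sigma^2<\rho$, it has one on every horizon whenever $1-1/R\le\rho-\sigma^2$.

\subsection{Conclusion}

Under (H) and two-exponential discounting, regular solvability of the game at the long-run rate guarantees an equilibrium for present-biased players, and the two constant-rate values enclose the equilibrium value. A cost advantage for the minimizer is not needed. The form of the discount function does matter, since a third exponential can produce overshooting.

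Several questions remain. Our sufficient and necessary conditions do not coincide on a fixed horizon, and we do not claim that the rates in Theorem \ref{thm:general}(i)--(ii) are the best ones. Uniqueness is proved only among continuous linear feedbacks. Players with different discount functions are not covered.

\section{Appendix}

The letter $c$ denotes a constant that may change from line to line. For a bounded measurable feedback $\Theta$, let $\Phi(s,t)$ be the fundamental matrix of \eqref{state} with $u=\Theta X$, and put
\[
\cT_{t,s}M=\E\big[\Phi(s,t)^\top M\Phi(s,t)\big].
\]
These linear maps satisfy $\cT_{t,s}\cT_{s,\tau}=\cT_{t,\tau}$ and $\partial_t\cT_{t,s}=-\cL^\Theta(t)\cT_{t,s}$. They preserve nonnegativity. They also preserve positive definiteness, because $\Phi$ is almost surely invertible. For $r\in\R$, the equation $\dot M+\cL^\Theta M-rM+F=0$ is equivalent to
\begin{equation}\label{voc}
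M(t)=e^{-r(T-t)}\cT_{t,T}M(T)+\int_t^Te^{-r(s-t)}\cT_{t,s}F(s)\,ds.
\end{equation}
The same facts hold for any homogeneous linear SDE with bounded deterministic coefficients.

\subsection{Proof of Lemma \ref{lem:comp}}

For a regular $M$, take $u_1=0$ in \eqref{saddle} and use (H). This gives
\begin{equation}\label{idle}
\cR(M)\ge\cL^{(0,K_2(M))}M.
\end{equation}
Consider the maximal subinterval of $[t,T]$ on which $P_r$ exists. There \eqref{idle} and \eqref{voc} give $P_r\ge0$. For $\Theta=(K_1(P_r),K_2(M))$, the two sides of \eqref{saddle} give $\cR(M)-\cR(P_r)\ge\cL^\Theta(M-P_r)$. Hence $M-P_r\ge0$ by \eqref{voc}. By \eqref{order}, $(s,P_r(s))$ stays in a compact set of regular pairs, so $P_r$ exists on $[t,T]$. For the last assertion take $M=P_r$, first with the rate $r$ and then with the rate $r'$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We shall evaluate one feedback $\Theta$ under several weight functions. For a continuous real function $\phi$ put
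\[
V_\phi(t)=V^\Theta_\phi(t)=\phi(T-t)\cT_{t,T}G+\int_t^T\phi(s-t)\cT_{t,s}Q^\Theta(s)\,ds.
\]
This is linear in $\phi$. Since $Q^\Theta$ has no sign, $\phi\ge0$ does not imply $V_\phi\ge0$. The solution of \eqref{Lyap} is
\begin{equation}\label{offdiag}
P(t,s)=V_{\alpha(\cdot+s-t)}(s).
\end{equation}
So regular solutions of the ERE correspond to continuous regular functions $\Gamma$ with
\begin{equation}\label{fixed}
\Gamma=V^\Theta_\alpha,\qquad\Theta=K(\cdot,\Gamma).
\end{equation}
Fubini's theorem gives, for continuous $h$,
\begin{equation}\label{conv}
V_{h*\phi}(t)=\int_t^Th(s-t)\cT_{t,s}V_\phi(s)\,ds.
\end{equation}
Thus $h\ge0$ and $V_\phi\ge0$ on $(t,T]$ imply $V_{h*\phi}(t)\ge0$. If $\Theta$ is continuous and $\phi$ is $C^1$, differentiation gives
\begin{equation}\label{der}
\dot V_\phi+\cL^\Theta V_\phi+\phi(0)Q^\Theta+V_{\phi'}=0,\qquad V_\phi(T)=\phi(0)G.
\end{equation}
In particular, a regular solution satisfies
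\begin{equation}\label{Gamma}
\dot\Gamma+\cR(\Gamma)+V_{\alpha'}=0,\qquad\Gamma(T)=G.
\end{equation}
Finally, $\cT$ solves a linear ODE whose coefficient is quadratic in $\Theta$. Therefore
\begin{equation}\label{stab}
|V^\Theta_\phi(t)-V^{\widetilde\Theta}_\psi(t)|\le c\Big(\max_{[0,T-t]}|\phi-\psi|+\int_t^T|\Theta-\widetilde\Theta|\,ds\Big),
\end{equation}
where $c$ depends only on the data and on bounds for $\Theta,\widetilde\Theta,\phi,\psi$.

In the next four lemmas $\alpha$ is an arbitrary discount function.

\begin{lemma}[\bf Local solvability]\label{lem:local}
Let $G$ be regular at $T$. Then \eqref{fixed} has a unique regular solution on a maximal interval ending at $T$. If $(s,\Gamma(s))$ stays in a compact set of regular pairs, this interval is $[0,T]$, and $\Gamma$ has a Lipschitz constant that depends only on that set and on bounds for the data.
\end{lemma}

\begin{proof}
On compact sets of regular pairs, $K$ is bounded and Lipschitz in $M$. Uniqueness follows from \eqref{stab} and Gronwall's inequality. By \eqref{der}, a bound on $\Theta$ gives a Lipschitz bound on $V^\Theta_\alpha$.

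Suppose that a regular solution is known on $[t_0,T]$, where $0<t_0\le T$. Consider its continuous extensions to $[t_0-h,T]$ whose new values lie in a fixed small closed ball around $\Gamma(t_0)$. For small $h$, the map $\Gamma\mapsto V_\alpha^{K(\cdot,\Gamma)}$ sends this set to itself by the Lipschitz bound, and it is a contraction by \eqref{stab}. So the solution extends. If a solution on $(t_0,T]$ stays in a compact set of regular pairs, then it is Lipschitz and extends to a regular solution on $[t_0,T]$. The assertions follow.
\end{proof}

Let $k$ be the continuous solution of the linear Volterra equation $k+k*\alpha'=\alpha''+\delta\alpha'$. Integrating this equation gives
\begin{equation}\label{k}
\alpha'=-\delta\alpha+k*\alpha.
\end{equation}

\begin{lemma}[\bf Lower bound]\label{lem:lower}
If $\alpha$ is log-convex, then $k\ge0$. If in addition $\Gamma$ is a regular solution on $[t_0,T]$, then $P_\delta$ exists there and $0\le P_\delta\le\Gamma$.
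\end{lemma}

\begin{proof}
The function $q=\alpha'/\alpha$ is nondecreasing. Subtracting $q(t)$ times the identity $k*\alpha=\alpha'+\delta\alpha$ from the equation for $k$, we get
\[
k(t)=\alpha(t)q'(t)+\int_0^t\alpha(t-s)\big[q(t)-q(t-s)\big]k(s)\,ds.
\]
The free term and the kernel are nonnegative, so $k\ge0$ by successive approximation. By \eqref{Gamma} and \eqref{k},
\begin{equation}\label{altruism}
\dot\Gamma+\cR(\Gamma)-\delta\Gamma+V_{k*\alpha}=0.
\end{equation}
Let $\nu(s)\ge0$ be the negative part of the least eigenvalue of $\Gamma(s)$. By \eqref{conv}, $V_{k*\alpha}(s)\ge-c\big(\int_s^T\nu\big)I$. Now use \eqref{idle} in \eqref{altruism}, and apply \eqref{voc} with the feedback $(0,K_2(\Gamma))$. This gives $\nu(t)\le c\int_t^T\nu$, so $\nu=0$. Hence $V_{k*\alpha}\ge0$, and Lemma \ref{lem:comp} applies to \eqref{altruism}.
\end{proof}

The next lemma is the main step. Fix $r,\gamma\in\R$ and $\theta\in(0,1)$, and put
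\[
\beta=\alpha'+\gamma\alpha,\qquad\eta=\theta\alpha+(1-\theta)e_\gamma.
\]
For now $\gamma$ is a free parameter. Note that
\begin{equation}\label{eta}
\eta(0)=1,\qquad\eta'+\gamma\eta=\theta\beta,\qquad\alpha-e_\gamma=e_\gamma*\beta.
\end{equation}

\begin{lemma}[\bf Two copies of the state]\label{lem:double}
Let $\Gamma$ be a regular solution of \eqref{fixed} on $[t,T]$. Let $\hP$ be a regular solution of $\frac{d}{ds}\hP+\cR(\hP)-r\hP=0$ on $[t,T]$, and assume that $\hP(T)>G>0$. If
\begin{equation}\label{hyp}
0\le V_\beta\le\theta(\gamma-r)\hP\qquad\text{on }(t,T],
\end{equation}
then
\begin{equation}\label{concl}
0<V_\eta\le\Gamma<\hP\quad\text{and}\quad V_{\theta\alpha-(1-\theta)e_\gamma}<\theta^2\hP\qquad\text{on }[t,T].
\end{equation}
The case $t=T$, in which \eqref{hyp} is empty, is included.
\end{lemma}

\begin{proof}
Define a symmetric $2n\times2n$ matrix function by
\[
\bM[(x,y)]=V_\eta[x]-2\Gamma[x,y]+\hP[y].
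\]
At time $T$ this form equals $G[x-y]+(\hP(T)-G)[y]$, so $\bM(T)>0$. Put
\[
u=\Theta x,\qquad \hat u=\big(\Theta_1x,\;K_2(\hP)y\big),
\]
and write $H_M(x,u;y,\hat u)$ for the symmetric bilinear form associated with $H_M$. By \eqref{der} and \eqref{eta},
\begin{equation}\label{dM}
\begin{aligned}
(-\dot\bM+\gamma\bM)[(x,y)]={}&H_{V_\eta}(x,u)-2H_\Gamma(x,u;y,\Theta y)+\cR(\hP)[y]\\
&+\theta V_\beta[x]-2V_\beta[x,y]+(\gamma-r)\hP[y].
\end{aligned}
\end{equation}
The second line equals
\[
\theta^{-1}V_\beta[\theta x-y]+\big((\gamma-r)\hP-\theta^{-1}V_\beta\big)[y],
\]
which is nonnegative by \eqref{hyp}.

In the first line, $u$ is the stationary point of $H_\Gamma(x,\cdot)$. So $H_\Gamma(x,u;y,\cdot)$ is constant, and we may replace $\Theta y$ by $\hat u$. Also $\cR(\hP)[y]\ge H_{\hP}(y,\hat u)$ by \eqref{saddle}. The first line is therefore at least
\begin{equation}\label{couple}
H_{V_\eta}(x,u)-2H_\Gamma(x,u;y,\hat u)+H_{\hP}(y,\hat u)
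=(\widehat\cL\bM)[(x,y)]+\ell(s,x-y,u-\hat u).
\end{equation}
Here $\widehat\cL$ is the Lyapunov operator of the linear system $(X,Y)$ in which both components solve \eqref{state} with the same Brownian motion, $X$ under the control $\Theta X$ and $Y$ under the control $(\Theta_1X,K_2(\hP)Y)$. Indeed, the terms on the left of \eqref{couple} that do not contain $\ell$ are the It\^o drifts of $V_\eta[X]$, $-2\Gamma[X,Y]$ and $\hP[Y]$ with the matrices held fixed. The remaining terms are the expansion of the quadratic form $\ell$ at $(x-y,u-\hat u)$.

The first block of $u-\hat u$ is zero, so the last term of \eqref{couple} is nonnegative by (H). We have shown that $\dot\bM+\widehat\cL\bM-\gamma\bM\le0$. Formula \eqref{voc} for the system $(X,Y)$ gives $\bM>0$ on $[t,T]$.

Taking $y=0$ gives $V_\eta>0$. By \eqref{eta}, \eqref{conv} and \eqref{hyp}, $\Gamma-V_\eta=(1-\theta)V_{e_\gamma*\beta}\ge0$. Taking $y=x$ gives $\hP>2\Gamma-V_\eta\ge\Gamma$. Taking $y=\theta x$ gives $V_{2\theta\alpha-\eta}<\theta^2\hP$, and $2\theta\alpha-\eta=\theta\alpha-(1-\theta)e_\gamma$.
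\end{proof}

\begin{lemma}[\bf Continuation]\label{lem:close}
Suppose that $r,\gamma,\theta$ are such that, for every game and all $t,\Gamma,\hP$ as in Lemma \ref{lem:double}, the inequalities \eqref{concl} imply
\begin{equation}\label{strict}
0<V_\beta(t)<\theta(\gamma-r)\hP(t).
\end{equation}
Then $r$ is a benchmark rate for $\alpha$ on $[0,T]$.
\end{lemma}

\begin{proof}
Let $P_r$ exist on $[0,T]$. By \eqref{order}, for some $\eps_0>0$ the compact set
\[
\mathcal C=\{(s,M):0\le s\le T,\ 0\le M\le P_r(s)+\eps_0I\}
\]
consists of regular pairs. By continuous dependence for ODEs, for small $\eps>0$ equation \eqref{Ric} with terminal value $G+2\eps I$ has a regular solution $\hP^\eps\le P_r+\eps_0I$ on $[0,T]$, and $\hP^\eps\to P_r$ uniformly as $\eps\downarrow0$. Let $\Gamma^\eps$ be the maximal regular solution of \eqref{fixed} for the terminal weight $G+\eps I$.

We claim that \eqref{strict} holds for the pair $\Gamma^\eps,\hP^\eps$ wherever $\Gamma^\eps$ is defined. Otherwise, by continuity, there is a largest time $t$ at which it fails. Then \eqref{hyp} holds. Lemma \ref{lem:double} gives \eqref{concl}, and our assumption gives \eqref{strict} at $t$, a contradiction.

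Lemma \ref{lem:double} now yields $0<\Gamma^\eps<\hP^\eps$, so the graph of $\Gamma^\eps$ lies in $\mathcal C$. By Lemma \ref{lem:local}, the $\Gamma^\eps$ are defined on $[0,T]$ and are uniformly Lipschitz. Along a sequence $\eps\downarrow0$ they converge uniformly to some $\Gamma$ with $0\le\Gamma\le P_r$. The limit is regular by \eqref{order}. It solves \eqref{fixed} by \eqref{stab}, since the added terminal weight contributes $O(\eps)$. Uniqueness is part of Lemma \ref{lem:local}.
\end{proof}

\noindent{\it Completion of the proof of Theorem \ref{thm:main}.} Part (ii) and the bound $0\le P_\delta\le\Gamma$ follow from Lemma \ref{lem:lower}. For the rest we apply Lemma \ref{lem:close}, with $\gamma$ as in \eqref{two} and
\[
r=\rho,\qquad\theta=\frac1{2-\lambda}.
\]
Then $1-\theta=\theta(1-\lambda)$, and hence
\[
\beta=\lambda(\gamma-\rho)e_\rho,\qquad\theta\alpha-(1-\theta)e_\gamma=\theta\lambda e_\rho.
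\]
Assume \eqref{concl}. Its last inequality reads $\lambda V_{e_\rho}<\theta\hP$, which is the upper bound in \eqref{strict}. By \eqref{k},
\begin{equation}\label{Vbeta}
V_\beta=(\gamma-\delta)\Gamma+V_{k*\alpha}.
\end{equation}
Since $\gamma>\delta$, $\Gamma>0$ and $k\ge0$, formula \eqref{conv} gives $V_\beta>0$. So \eqref{strict} holds, and $\rho$ is a benchmark rate.

For the resulting solution, \eqref{Vbeta} and $\Gamma\ge0$ give $V_{e_\rho}\ge0$. By \eqref{offdiag},
\[
P(t,s)=e^{-\gamma(s-t)}\Gamma(s)+\lambda\big(e^{-\rho(s-t)}-e^{-\gamma(s-t)}\big)V_{e_\rho}(s)\ge0 .
\]
This proves (i). \qed

\subsection{Proof of Theorem \ref{thm:ver}}

Let $\Theta$ be any closed-loop strategy, and let $P$ solve the linear equations \eqref{Lyap}. Define the continuous functions
\begin{align*}
\Sigma(t,s)&=\alpha(s-t)\bR+D^\top P(t,s)D,\\
\Lambda(t,s)&=\Sigma(t,s)\Theta+B^\top P(t,s)+D^\top P(t,s)C+\alpha(s-t)S,
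\end{align*}
where the coefficients are evaluated at $s$. For a control $u$ with state $X$, put $w=u-\Theta X$. It\^o's formula for $s\mapsto P(t,s)[X(s)]$ gives
\begin{equation}\label{square}
J(t,x;u)=P(t,t)[x]+\E\int_t^T\big(2w^\top\Lambda(t,s)X+\Sigma(t,s)[w]\big)\,ds.
\end{equation}
When Player $i$ deviates, only the block $w_i$ is nonzero, and only on $[t,t+\eps)$.

Suppose that $\Theta$ comes from a regular solution. Then $\Lambda(t,t)=0$, and $\Sigma_{11}(t,s)$ is uniformly negative definite for $s$ near $t$. Maximizing the integrand over $w_1$ gives
\[
J_1^\eps-J^0\le c\int_t^{t+\eps}|\Lambda(t,s)|^2\,\E|X(s)|^2\,ds=o(\eps).
\]
The same argument with $\Sigma_{22}>0$ applies to Player 2. So $\Theta$ is an equilibrium.

Conversely, let $\Theta$ be any equilibrium. Fix a vector $w$ whose only nonzero block is $w_i$, and let Player $i$ deviate to the constant $\Theta_i(t)x+w_i$. By \eqref{square},
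\[
(J_i^\eps-J^0)/\eps\longrightarrow2w^\top\Lambda(t,t)x+\Sigma(t,t)[w].
\]
The limit has the same weak sign for all $w_i$, so its linear part vanishes. Hence $\Lambda(t,t)=0$ for $t<T$, and by continuity for $t=T$. Thus
\begin{equation}\label{necessary}
\Theta(t)=K(t,V^\Theta_\alpha(t))\quad\text{whenever $V^\Theta_\alpha(t)$ is regular}.
\end{equation}
Suppose that $V^\Theta_\alpha$ fails to be regular somewhere, and let $t_0$ be the largest such time. Then $t_0<T$, because $V^\Theta_\alpha(T)=G=\Gamma(T)$. By \eqref{necessary} and Lemma \ref{lem:local}, $V^\Theta_\alpha=\Gamma$ on $(t_0,T]$. By continuity $V^\Theta_\alpha(t_0)=\Gamma(t_0)$ is regular, a contradiction. Therefore $V^\Theta_\alpha=\Gamma$ and $\Theta=K(\cdot,\Gamma)$ on $[0,T]$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

Part (iii) is Lemma \ref{lem:lower}. For (i) and (ii) we check the assumption of Lemma \ref{lem:close}.

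\medskip
\noindent{\it Part (i).} Choose $L>\max|\alpha'|/\alpha$, so that $\phi_\pm=L\alpha\pm\alpha'$ are positive. Choose $\gamma>L$ so large that $\phi_\pm'+\gamma\phi_\pm>0$ on $[0,T]$. Let $h_\pm$ solve
\[
h_\pm+\theta\,h_\pm*\beta=\phi_\pm'+\gamma\phi_\pm-\theta\phi_\pm(0)\beta.
\]
As $\theta\downarrow0$, $h_\pm\to\phi_\pm'+\gamma\phi_\pm$ uniformly. Fix $\theta\in(0,1)$ with $h_\pm\ge0$, and put $r=\gamma-(\gamma+L)/\theta$. These choices depend only on $\alpha$ and $T$. We have
\[
\phi_\pm=\phi_\pm(0)\eta+h_\pm*\eta,
\]
because, by \eqref{eta}, both sides have the same value at $0$ and the same image under $d/dt+\gamma$. Now assume \eqref{concl}. Since $V_\eta>0$, formula \eqref{conv} gives $V_{\phi_\pm}>0$. Therefore
\[
V_\beta=(\gamma-L)\Gamma+V_{\phi_+}>0,\qquad
V_\beta=(\gamma+L)\Gamma-V_{\phi_-}<(\gamma+L)\hP=\theta(\gamma-r)\hP .
\]

\medskip
\noindent{\it Part (ii).} We first show that
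\begin{equation}\label{kmono}
k\ge0,\qquad k(0)=v,\qquad e^{\rho t}k(t)\text{ is nonincreasing}.
\end{equation}
Suppose that $\mu$ has finite support. Let $Z$ be multiplication by $z$ on $L^2(\mu)$. Let $Z_0\ge\rho I$ be its compression to the orthogonal complement of the constant function $\mathbf 1$, and put $f=(Z-\delta)\mathbf 1$. Write $e^{-tZ}\mathbf 1=\alpha(t)\mathbf 1+\psi(t)$ with $\psi(t)\perp\mathbf 1$. Then
\[
\alpha'=-\delta\alpha-\langle f,\psi\rangle,\qquad\psi'=-Z_0\psi-\alpha f,\qquad\psi(0)=0.
\]
Solving for $\psi$ and comparing with \eqref{k}, we find $k(t)=\langle e^{-tZ_0}f,f\rangle$. This gives \eqref{kmono}. A general $\mu$ is a weak limit of finitely supported measures on $[\rho,\infty)$ whose second moments converge to that of $\mu$. Their discount functions converge in $C^2([0,T])$, so their kernels $k$ converge uniformly, and \eqref{kmono} persists.

Put
\[
\gamma=\delta+b,\qquad g=\gamma-\rho,\qquad r=\rho-b,\qquad\theta=\frac{b+g}{b+2g}.
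\]
Then $gb=v$, $\gamma-r=b+g$ and $\beta=b\alpha+k*\alpha$. By \eqref{kmono},
\[
gb\,e_\gamma(t)\ge e^{-gt}k(t),\qquad g(e_\gamma*k)(t)\ge(1-e^{-gt})k(t).
\]
So $h=gb\,e_\gamma+g\,e_\gamma*k-k$ is nonnegative. By \eqref{eta},
\[
\beta+h*\alpha=b\alpha+g\,e_\gamma*\beta=(b+g)\alpha-ge_\gamma=(b+2g)\big(\theta\alpha-(1-\theta)e_\gamma\big).
\]
Assume \eqref{concl}. Then $V_{k*\alpha}\ge0$ and $V_{h*\alpha}\ge0$ by \eqref{conv}. Hence
\[
0<b\Gamma\le V_\beta<(b+2g)\theta^2\hP=\theta(\gamma-r)\hP,
\]
which is \eqref{strict}. \qed

\subsection{Proof of Proposition \ref{prop:three}}

It is enough to give examples with smallest rate $0$. Indeed, multiplying $\alpha$ by $e_\rho$ and adding $\rho I/2$ to $A$ leaves $\Gamma$ unchanged, and turns $P_0$ into $P_\rho$. In this proof all functions of calendar time are written in the variable $\tau=T-t$, and a prime denotes $d/d\tau$.

\medskip
\noindent{\bf Step 1: The discount function.} For $b>1$ let $k=e_1+\frac12b^2e_b$ and $\delta=1+\frac b2$. Define $\alpha$ by \eqref{k} and $\alpha(0)=1$. Its Laplace transform is the reciprocal of
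\[
z+\delta-\frac1{z+1}-\frac{b^2}{2(z+b)}.
\]
On each of $(-\infty,-b)$, $(-b,-1)$ and $(-1,\infty)$, this function has positive derivative and runs from $-\infty$ to $\infty$. It vanishes at $0$. So its reciprocal has three simple poles with positive residues, the largest pole being $0$. Thus $\alpha$ is a mixture of three exponentials with smallest rate $0$.

\medskip
\noindent{\bf Step 2: A game with a prescribed equilibrium value.} Let $w$ be a $C^1$ path of positive definite $2\times2$ matrices on $[0,T]$. Put
\[
F=k*w-\delta w,\qquad Z=w^{-1}(w'-F)w^{-1}.
\]
Let $B_2$ and $B_1$ be the square roots of the positive and negative parts of $Z$. Take $A=Zw$, $C=D=0$, $\ell=|u_2|^2-|u_1|^2$ and $G=w(0)$. Then (H) holds, every $M$ is regular, and $\cR(M)=MA+A^\top M-MZM$. For $\Theta=K(w)$ we have $A+B\Theta=0$ and $Q^\Theta=w'-F$. By integration by parts and \eqref{k},
\[
V_\alpha=\alpha\,w(0)+\alpha*(w'-F)=w.
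\]
So $\Gamma=w$ solves the ERE. Let $N$ solve the linear equation
\begin{equation}\label{N}
N'=-F+Fw^{-1}N+Nw^{-1}F,\qquad N(0)=0,
\end{equation}
and put $Y=w^{-1}(w-N)w^{-1}$. Using $(w^{-1})'=-Z-w^{-1}Fw^{-1}$, we get
\[
Y'=-Z+ZNw^{-1}+w^{-1}NZ=Z-AY-YA^\top,\qquad Y(0)=G^{-1}.
\]
If $N<w$ on $[0,T]$, it follows that $P_0$ exists and equals $Y^{-1}$. Moreover, $w\le P_0$ at a given time if and only if $N\ge0$ at that time. For the first game it thus suffices to arrange that
\begin{equation}\label{goal}
N<w\text{ on }[0,T],\qquad N(T)\text{ has a negative eigenvalue}.
\end{equation}
On an interval where $w$ is constant and $w,F,N$ are diagonal in a fixed orthonormal basis, \eqref{N} becomes
\begin{equation}\label{Ndiag}
(I-2w^{-1}N)'=2w^{-1}F\,(I-2w^{-1}N).
\end{equation}
In particular, the inequality $N<w/2$ is preserved on such an interval.

\medskip
\noindent{\bf Step 3: Three stages and a limit.} Let $\bar w$ be a positive definite $C^1$ path on $[0,1]$ with $\bar w(0)=I$ and $\bar w'(0)=\bar w'(1)=0$. For $h>0$ let $T=2+h$ and
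\[
w=I\text{ on }[0,1],\qquad w(\tau)=\bar w\Big(\frac{\tau-1}h\Big)\text{ on }[1,1+h],\qquad w=\bar w(1)\text{ on }[1+h,T].
\]
Integration by parts gives
\[
F=(e_1*w-w)-\tfrac b2\,e_b\,I-\tfrac b2\,e_b*w'.
\]
In the first stage $N$ is a multiple of $I$, and $N<w/2$ by \eqref{Ndiag}. The same formula shows that $N(1)\to n_0I$ as $b\to\infty$, where $n_0=\frac12(1-e^{-3+2/e})\in(\frac14,\frac12)$. Also $F\to e_1*w-w-\frac12w'$ uniformly on $[1,T]$.

Let first $b\to\infty$ and then $h\downarrow0$, and parametrize each of the last two stages by $s\in[0,1]$. By continuous dependence for linear ODEs, $N$ converges uniformly to the solution of \eqref{N} that starts from $n_0I$ and has the coefficients
\begin{align*}
&w=\bar w(s),&&F=-\tfrac12\bar w'(s)&&\text{in the second stage},\\
&w=\bar w(1),&&F=e^{-s}\big((1-e^{-1})I-\bar w(1)\big)&&\text{in the third stage}.
\end{align*}
The conditions \eqref{goal} are strict. If they hold for this limit, then they hold for some small $h$ and large $b$. We now choose $\bar w$ so that they hold for the limit.

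\medskip
\noindent{\bf Step 4: The path.} Let $\Xi$ and $\Omega$ be continuous matrix functions, symmetric and skew-symmetric respectively. Define
\[
g'=g(\Xi+\Omega),\qquad f'=f(2\Xi+\Omega),\qquad g(0)=f(0)=I,\qquad\bar w=gg^\top.
\]
In the second stage $F=-g\Xi g^\top$. Writing $N=g\nu g^\top$, equation \eqref{N} becomes
$\nu'=\Xi-(2\Xi+\Omega)\nu-\nu(2\Xi+\Omega)^\top$. Its solution is
\begin{equation}\label{nu}
\nu=\tfrac14I+\big(n_0-\tfrac14\big)(f^\top f)^{-1}.
\end{equation}
We concatenate moves of two kinds, with $\Xi$ and $\Omega$ vanishing at the ends of each move. With $\Omega=0$ and $\Xi$ diagonal, we can multiply $g$ on the right by any positive diagonal matrix, and then $f$ is multiplied by its square. With $\Xi=0$, we can multiply both by the same rotation.

Let $U_a=\operatorname{diag}(a,1/a)$, and let $O$ be the rotation by an angle $\varphi$. Then
\[
\operatorname{tr}(U_aOU_{a'}O)=\Big(aa'+\frac1{aa'}\Big)\cos^2\varphi-\Big(\frac a{a'}+\frac{a'}a\Big)\sin^2\varphi.
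\]
Choose $\varphi$ with $\tan^2\varphi=(256+\frac1{256})/(16+\frac1{16})$, which exceeds $15$. Put
\[
g_*=U_8OU_2O,\qquad f_*=U_{64}OU_4O.
\]
Both have determinant $1$. We have $\operatorname{tr}f_*=0$, so $f_*^2=-I$. We also have $\operatorname{tr}g_*<\frac{257}{256}-\frac{255}{64}<-2$, so the powers of $g_*$ tend to infinity in norm.

First dilate $g$ monotonically from $I$ to $\zeta I$, where $\zeta>1$. Then perform the four moves that make up $g_*$, and repeat them $2j$ times in all. During the dilation $\nu\le n_0I$. After it $|f^{-1}|\le c\zeta^{-2}$, with $c$ independent of $j$ and $\zeta$, because $f_*^2=-I$. By \eqref{nu} we can fix $\zeta$ so that $N<w/2$ throughout the second stage, for every $j$. At the end of that stage $f=\pm\zeta^2I$, so
\[
N=n_1\bar w(1),\qquad n_1=\tfrac14+\big(n_0-\tfrac14\big)\zeta^{-4}<\tfrac12,\qquad\bar w(1)=\zeta^2g_*^{2j}(g_*^{2j})^\top.
\]
The determinant of $\bar w(1)$ is $\zeta^4$, so its least eigenvalue $\omega$ tends to $0$ as $j\to\infty$.

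In the third stage \eqref{Ndiag} applies in an eigenbasis of $\bar w(1)$, so $N<w/2$ persists. The entry of $I-2w^{-1}N$ that corresponds to $\omega$ ends at
\[
(1-2n_1)\exp\Big\{2(1-e^{-1})\Big(\frac{1-e^{-1}}\omega-1\Big)\Big\}.
\]
For large $j$ this exceeds $1$, and the corresponding entry of $N$ is negative. This proves \eqref{goal} and gives the first game.

\medskip
\noindent{\bf Step 5: The second game.} Choose $d\in\R^2$ with $P_0[d]<1<w[d]$ at $\tau=T$. Choose a continuous $\chi:[0,T]\to[0,1]$ with $\chi(T)=1$, supported so close to $T$ that $\chi^2P_0[d]<1$ everywhere. Give Player 1 one more scalar control $u_0$, which adds $\chi u_0d$ to the diffusion coefficient and $-u_0^2$ to $\ell$. Now $M$ is regular if and only if $\chi^2M[d]<1$. For such $M$ the new row of $K(M)$ is zero, and the other rows and $\cR(M)$ are unchanged. Hence $P_0$ still exists. A regular solution of the new ERE would solve the old one, and so would equal $w$ by Lemma \ref{lem:local}. But $w$ is not regular at $\tau=T$. \qed

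\subsection{Proof of Theorem \ref{thm:conv}}

Choose $\eps_0>0$ such that all pairs in the tube $\{(s,M):|M-\Gamma(s)|\le\eps_0\}$ are regular. By \eqref{offdiag}, for $s\in[t_j,t_{j+1})$,
\[
\Gamma^\Pi(s)=V^{\Theta^\Pi}_\phi(s),\qquad\phi=\frac{\alpha(\cdot+s-t_j)}{\alpha(s-t_j)},\qquad\max_{[0,T-s]}|\phi-\alpha|\le c\|\Pi\|.
\]
At $s=t_{j+1}$ the same formula gives the value from which the Riccati equation on $[t_j,t_{j+1})$ starts. As long as $\Gamma^\Pi$ is defined and lies in the tube on $(s,T)$, estimate \eqref{stab} gives
\[
|\Gamma^\Pi(s)-\Gamma(s)|\le c\|\Pi\|+c\int_s^T|\Gamma^\Pi-\Gamma|\,d\tau,
\]
and likewise for the starting values, with $c$ independent of $\Pi$. By Gronwall's inequality these errors are at most $ce^{cT}\|\Pi\|$. Suppose that this number is less than $\eps_0/2$. Then, by backward induction on $j$, each Riccati equation starts inside the tube and its solution cannot reach the boundary. So it is solvable on its whole interval, and the error bound holds on $[0,T)$. The bound for $\Theta^\Pi$ follows because $K$ is Lipschitz in $M$ on the tube. \qed

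\subsection{Proof of Proposition \ref{prop:lobby}}

Part (i) follows from \eqref{explicit} and Theorems \ref{thm:main} and \ref{thm:ver}.

In (ii) we have $\kappa>0$. Suppose that an equilibrium $\Theta$ exists. Every $M$ is regular, so by \eqref{necessary}, which holds for any equilibrium, $\Gamma=V_\alpha^\Theta$ solves \eqref{fixed}. Here $Q^\Theta=-\kappa\Gamma^2\le0$. Let $q=\alpha'/\alpha$ and fix $\tau\in[0,T]$. The function $\phi=\alpha'-q(\tau)\alpha$ is nonpositive on $[0,\tau]$ and vanishes at $\tau$. By the definition of $V_\phi$, it follows that $V_\phi(T-\tau)\ge0$. So \eqref{Gamma} shows that $p(\tau)=\Gamma(T-\tau)$ satisfies
\[
p'\ge(\sigma^2+q)p+\kappa p^2,\qquad p(0)=1.
\]
The function $y=p\,e^{-\sigma^2\tau}/\alpha$ then satisfies $y'\ge\kappa\alpha e^{\sigma^2\tau}y^2$ and $y(0)=1$. Hence $y\ge1$, and
\[
\kappa\int_0^T\alpha(\tau)e^{\sigma^2\tau}\,d\tau\le1-\frac1{y(T)}<1.
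\]
This contradicts the hypothesis of (ii).

Finally let $r>\rho$. Take $\sigma^2=\rho$, and take $R>1$ with $\kappa=1-1/R\le r-\rho$. By \eqref{explicit}, $P_r$ exists on every horizon. Since $\alpha(s)e^{\sigma^2s}\ge\lambda$, part (ii) and Theorem \ref{thm:ver} show that the ERE has no regular solution when $T\ge1/(\kappa\lambda)$. \qed

\end{document}
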